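\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Acquiring Minimal Recurrent Behavioral Memory\\ Is NP-Hard, Even with Nearly Linear Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an expert can be imitated with very little recurrent memory, can an efficient learner find an imitator whose memory is at least moderately small? In the worst case it cannot, unless $\mathrm{NP}=\mathrm{RP}$.
We study memory-chain tasks specified by a simulator: $L$ context bits are shown, a delay follows, and one bit is queried. Observations are binary, the horizon $T$ satisfies $L\ge T^{1-\epsilon}$, and recurrent updates may depend on the time step.
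For all fixed $\epsilon,\eta>0$, it is NP-hard to distinguish two cases. In the first, three states reproduce the expert exactly. In the second, the least time-averaged code rate at every error $D\le1/2$ is $(1-h_2(D)\pm\eta)L$ bits, as if the delay revealed nothing.
Hence, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner is guaranteed $51\%$ accuracy on three-state tasks with $T^{1-\epsilon}$ \emph{bits} of recurrent state, whatever its architecture or supervision. This holds although the full-history policy is a known single lookup and $T$ bits always suffice.
For learning from demonstrations alone, the hardness extends to tasks with transitive compatibility. The proof builds a reveal that three states can read given a satisfying assignment of a formula, and that no small memory can read if the formula is unsatisfiable.
\end{abstract}

\section{Introduction}
Two questions arise when an expert is compressed into a recurrent policy: \emph{How little memory is enough? How little memory can a learner actually reach?} \citet{li2026} address the first by characterizing minimal recurrent behavioral memory. Their experiments make the second pressing. Full-history policies succeed where compact ones fail, and spare codes or future-behavior supervision repair only some of the failures. They give no learning guarantee and leave the complexity of the general minimization open.

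Consider an agent that sees $L$ bits, waits, and is then asked for one of them. With access to its history, it looks the bit up. A recurrent agent apparently has to carry all $L$ bits. Now suppose that the observations during the wait depend on the answer. The agent might then discard the context and recover the answer later. This is the mechanism at the center of Li et al.'s theory. But a reveal spread over many steps must itself be read recurrently. \textbf{Whether a later reveal can replace memory can encode an arbitrary NP problem.}

We construct tasks of this kind that need either three states or almost all $L\ge T^{1-\epsilon}$ bits, and prove that telling which is NP-hard. In the second case the whole rate--distortion curve is, to first order, that of a task with an uninformative wait. So, unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner can be guaranteed to save even one percent over ignoring the wait, although a policy with $\log_23$ bits exists. The learner may inspect the simulator, train any efficient teacher, and use any architecture.

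Earlier NP-hardness results for automata concern hypotheses with polynomially many \emph{states}, hence logarithmically many bits \citep{pitt1993,chalermsook2014}. Ours permits $2^{T^{1-\epsilon}}$ states, and recording the entire episode takes only $2^T$. Cryptographic results \citep{kearns1994} defeat every efficient predictor, so they do not separate compact policies from full-history ones. Here prediction is trivial, and all of the difficulty lies in compression.

The main contribution is this gap theorem and the reveal behind it. The proofs are elementary and use neither cryptographic assumptions nor the PCP theorem. We also derive consequences for the transitive regime, for certificates of memory requirements, and for explicitly enumerated models.

\section{The memory that exists and the memory that can be found}
\subsection{Tasks, policies, and rates}
A \emph{task} produces observations $O_1,\dots,O_T\in\{\pm1\}$ that do not depend on the agent's actions. The expert waits until step $T$ and then takes an action $A_T\in\{\pm1\}$ determined by $O_{1:T}$. The task is specified by a \emph{simulator}, a circuit mapping uniform bits and trits to observations, together with a circuit for the expert. This is a special case of the model of \citet{li2026}, with the simulator's coins and the time as hidden state.

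\begin{definition}[Recurrent policy]
A policy has a countable state $C_t\sim F_t(\cdot\mid C_{t-1},O_t)$, with fixed $C_0$, and a decision $\hat A\sim\hat\pi(\cdot\mid O_T,C_T)$. Nothing else passes between steps. Its error is $P(\hat A\ne A_T)$, and its mean rate is
\[
\bar R=\frac1T\sum_{t=1}^TH(C_t\mid O_t).
\]
We write $\bar R(D)$ for the infimum of $\bar R$ over policies with error at most $D$.
\end{definition}

Updates may depend on $t$, as in Li et al.'s definition. We also allow them to be randomized and computationally unbounded. The previous action is always ``wait'' and is omitted. The mean rate is the quantity that their training objective penalizes. It is at most the peak rate, and at most $\log_2K$ for a codebook of size $K$, so lower bounds on it apply to both.

\begin{definition}[Memory chain]
Let $L$ be a power of two and let $P_+,P_-$ be distributions on words of a common length. Draw a context $X\in\{\pm1\}^L$ and an index $J\in[L]$ uniformly and independently, and then a delay word $W\sim P_{X_J}$. The task shows $X$, then $W$, then $J$ in binary. The expert answers $X_J$.
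\end{definition}

When $P_+=P_-$, this is a serialized form of the bsuite memory chain \citep{osband2020}. Whatever the delay contains, $L$ bits suffice for zero error: store $X$, and discard half of what remains as each bit of $J$ arrives.

\subsection{The gap theorem}
Write $h_2$ for the binary entropy function.

\begin{theorem}[Three states or the whole context]\label{thm:main}
Fix $\epsilon,\eta\in(0,1)$. A deterministic polynomial-time algorithm maps each 3-CNF formula $\varphi$ to a memory chain with $T\ge|\varphi|$ and $L\ge T^{1-\epsilon}$ such that:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, a deterministic three-state policy has zero error;
\item[(b)] if $\varphi$ is unsatisfiable, then for every $D\in[0,1/2]$,
\[
\big|\bar R(D)-(1-h_2(D))L\big|\le\eta L.
\]
\end{enumerate}
\end{theorem}

\emph{Proof idea.} The delay word always determines the answer. In case (a), three states can read it. In case (b), a policy of rate at most $L$ behaves almost identically when the delay word is replaced by one independent of the answer. It therefore faces the ordinary memory chain. The next section constructs the delay word, and Appendix~\ref{app:main} completes the proof.

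\section{When can a later reveal replace memory?}
\subsection{A reading rule that is hard to find}
The reveal will be readable by any solution of a linear system over $\F_3$, at a memory cost governed by the solution's densest block. We therefore need systems for which this density is hard to estimate.

\begin{proposition}[Block-sparse systems]\label{prop:sparse}
Fix $\delta\in(0,1)$. A deterministic polynomial-time algorithm maps each 3-CNF formula $\varphi$ to a consistent system $M\lambda=c$ over $\F_3$, with $c\ne0$. The unknown $\lambda=(\lambda^1,\dots,\lambda^B)$ consists of $B\le N^\delta$ blocks of length $N\ge|\varphi|$, and:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, some solution has at most one nonzero entry in each block;
\item[(b)] otherwise, every solution has a block with at least $N^{1-\delta}$ nonzero entries.
\end{enumerate}
\end{proposition}

\emph{Proof idea.} Encode an assignment as one element $\tau$ of a large field. The clauses become sparse polynomials in $\tau$ of exponential degree. The unknowns describe short initial segments of the sequences $j\mapsto\tau^{3^ij+e}$. Sparsity forces each segment to obey a short linear recurrence. Two such sequences that agree initially agree forever, so short consistency checks control exponentially distant terms. Appendix~\ref{app:sparse} gives the proof, and \S\ref{sec:related} credits its ingredients.

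\subsection{The reveal}\label{sec:reveal}
Take the system of Proposition~\ref{prop:sparse} and put $k=\lceil30BN^\delta\rceil$. Regard $\pm1$ as elements of $\F_3$. A \emph{pause} consists of $N$ copies of $+1$. For $b\in\{\pm1\}$, a word from $P_b$ has two parts.

\textbf{Segments.} For each block $j\in[B]$, repeat the following $k$ times. Draw fresh independent uniform $y,z\in\{\pm1\}^N$ and show
\[
y,\ \text{pause},\ z,\ \text{pause},\ y,\ \text{pause}.
\]
Let $u^j\in\F_3^N$ be the sum of the $k$ coordinatewise products $y\circ z$, and let $u=(u^1,\dots,u^B)$. This part has length $T_1=6BkN$, and its law does not depend on $b$.

\textbf{Correction.} Independently draw $\rho$ uniformly subject to $\ip c\rho=b$, and show
\[
v=u+M^\top\rho,
\]
writing each trit in a fixed way as a sum of two signs. The total length is $T_0=T_1+2BN$.

Every solution $\lambda$ satisfies
\begin{equation}\label{eq:decode}
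\ip\lambda v-\ip\lambda u=\ip{M\lambda}\rho=b.
\end{equation}
Since the system is consistent, the word determines $b$ whether or not $\varphi$ is satisfiable. Satisfiability decides what it costs to read. A \emph{reader} is a sequence of recurrent updates applied to the word, with time counted from the start of the word.

\begin{theorem}[A reveal locked by a formula]\label{thm:reveal}
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, a deterministic reader with state space $\F_3$ ends in state $b$ on every word in the support of $P_b$.
\item[(b)] Suppose that $\varphi$ is unsatisfiable. Start any reader from a random state $C_0$, and let $Y$ be any discrete variable such that $(Y,C_0)$ is independent of the word and of the reader's coins. The laws of $(Y,C_{T_0})$ under $P_+$ and $P_-$ are within total variation distance
\[
2^{-N}+30N^{\delta-2}\sum_{t=1}^{T_1}H(C_t\mid O_t).
\]
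\end{enumerate}
\end{theorem}

\emph{Proof idea.} Multiplying a register by $y_i$, subtracting $z_i$, and multiplying by $y_i$ again subtracts $y_iz_i$. Three states can thus accumulate one product per segment, which evaluates \eqref{eq:decode} for a sparse solution. Conversely, the only Fourier coefficients of $v$ that depend on $b$ are indexed by solutions of $M\lambda=\pm c$. Each of these has a dense block. On that block, a small memory has exponentially small correlation with the required sum of products. The $k$ repetitions make the correlation small enough to sum over all solutions. Appendix~\ref{app:reveal} gives the proof.

\section{What can a compact learner be guaranteed?}
\subsection{Neither slack nor supervision gives a general guarantee}
An \emph{$s$-bit policy} is given by Boolean circuits for its updates and decision, with a state of $s$ bits and access to fresh random bits. This covers finite-precision recurrent networks, state-space models, quantized codes, and attention over a bounded cache. A learner is a randomized algorithm that must succeed with probability at least $2/3$. Call a task \emph{three-state} if it has a deterministic zero-error policy with three states.

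\begin{corollary}[Acquisition]\label{cor:learn}
Fix $\epsilon,\eta\in(0,1)$ and $D\in[0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner, given the simulator and the expert, achieves either of the following on all three-state memory chains with $L\ge T^{1-\epsilon}$:
\begin{enumerate}
\item[(i)] error at most $D$ with at most $(1-h_2(D)-\eta)L$ bits;
\item[(ii)] error at most $0.49$ with at most $T^{1-\epsilon}$ bits.
\end{enumerate}
\end{corollary}

A learner holding the simulator can generate demonstrations, on-policy labels, hidden parameters, and future actions. It can also train a teacher or a forecaster in polynomial time. The corollary therefore covers all these forms of supervision. The obstacle is not statistical: there are $2^{O(T)}$ deterministic three-state policies, so $O(T)$ demonstrations and exhaustive search reach any fixed positive error.

\subsection{The transitive regime}
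The exact formula of \citet{li2026} applies when their compatibility relation is transitive. A sufficient condition is their assumption (A4): histories with the same current observation and expert behavior have the same possible continuations. They prove that there is then a canonical minimal memory $\Gamma_t$, which is a function of $(O_t,C_t)$ for every deterministic zero-error policy. On a three-state task, $\Gamma_t$ thus has at most three values per observation. Having a canonical target does not make it learnable.

\begin{corollary}[Demonstrations under transitivity]\label{cor:trans}
Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner that receives only independent demonstrations and runs in time polynomial in $T$ achieves error $0.49$ with $T^{1-\epsilon}$ bits on all three-state tasks satisfying (A4).
\end{corollary}

\subsection{Certificates and enumerated models}
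Li et al.\ certify memory requirements by enumerating histories. For tasks specified by a simulator, even very weak lower bounds can lack short certificates.

\begin{corollary}[Certificates]\label{cor:cert}
Fix $\epsilon\in(0,1)$. Consider a polynomial-time verifier of polynomial-length certificates that never accepts a three-state task. Unless $\mathrm{NP}=\mathrm{coNP}$, some memory chain with $\bar R(0)\ge T^{1-\epsilon}$ and no three-state zero-error policy has no accepted certificate.
\end{corollary}

When $n$ episodes are listed explicitly, memorizing them takes $n$ states. This too is nearly the best efficient guarantee.

\begin{corollary}[Enumerated models]\label{cor:list}
Fix $\epsilon,\eta\in(0,1/2)$. Given $n$ demonstrations of horizon $T\le n^\epsilon$, it is NP-hard under randomized reductions to distinguish the following cases: a deterministic three-state policy fits them all; no deterministic policy with at most $n^{1-\epsilon}$ states fits a fraction $1/2+\eta$.
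\end{corollary}

\subsection{Without side information, distillation is easy}
Corollary~\ref{cor:learn} relies on dependence between past and future observations. We record the contrasting case, which follows from a standard query-learning argument \citep[cf.][]{angluin1987,gopalan2012}.

\begin{proposition}\label{prop:easy}
Suppose that $O_1,\dots,O_T$ are independent and that a deterministic zero-error policy with $K\ge2$ states exists. Given the simulator, the expert, $K$ and $D>0$, a learner finds a $K$-state policy with error at most $D$ in time polynomial in the input size, $K$ and $1/D$.
\end{proposition}

\section{Related limits on memory and learning}\label{sec:related}
\textbf{Memory requirements.} \citet{li2026} supply the model and the role of future observations. \citet{feng2026} bound the recursive memory needed for prediction and generation, \citet{kutay2026} bound the value lost by finite-memory controllers, and \citet{jelassi2024} separate attention from recurrence on copying. Lower bounds of that kind show that a small memory does not exist. Our learning results concern tasks on which it does.

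\textbf{Hardness of finding small machines.} Minimizing incompletely specified machines is NP-hard \citep{pfleeger1973}. \citet{pitt1993} rule out polynomial approximation of the smallest consistent automaton, and \citet{chalermsook2014} obtain a gap of $n^\epsilon$ versus $n^{1-\epsilon}$ states on samples of size $n$. Their automata have no clock. In their terms, our target is an acyclic automaton with $O(T)$ states, and our hypothesis is a succinctly described automaton with $2^{T^{1-\epsilon}}$ states. \citet{hirahara2022} proves NP-hardness of learning programs of bounded description length. We allow any polynomial description length and restrict only the state. Standard NP-hardness reductions face barriers when hypotheses are entirely unrestricted \citep{applebaum2008}.

\textbf{Witness encryption.} Theorem~\ref{thm:reveal} can be read as witness encryption \citep{garg2013} with unconditional security against bounded storage, in the spirit of \citet{maurer1992}. The connection between witness encryption and NP-hardness of learning is developed by \citet{goldberg2025}.

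\textbf{Proof ingredients.} The three-state reader uses conjugation, as in permutation branching programs \citep{barrington1989}. The bound for one segment is the spectral argument for inner products \citep{chor1988}, and the bound for the ordinary memory chain is the random-access-code bound \citep{ambainis2002}. Using sparse solutions to encode low-rank Hankel matrices of moments is an idea from the polynomial-factor hardness proof for closest vectors and nearest codewords \citep{openai2026}; see \citet{gao2026} for a related reduction due to Song. We also use univariate encodings of polynomial systems \citep{kipnis1999}, correlated powers \citep{parvaresh2005}, and decimation of recurrent sequences \citep{bostan2021}. We claim no priority for the inapproximability of sparse solutions as such. Proposition~\ref{prop:sparse} is proved in full because we need its particular block form.

\section{Scope and conclusion}
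These are worst-case results on constructed tasks, and the degree of the reduction grows as $\epsilon$ decreases. They exclude general guarantees but do not explain any particular failure of gradient training. The three-state policy uses a clock. The gap in bits concerns simulators with exponentially many hidden states; for enumerated models we prove only the state-count gap of Corollary~\ref{cor:list}. We do not know whether two states in place of three already give a polynomial gap in bits.

Future observations can reduce an expert's memory requirement from nearly the episode length to under two bits. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient method can be guaranteed to recover any fixed fraction of that saving. A theory of acquiring compact memory therefore needs assumptions about how observations reveal information, in addition to a small minimum.

\appendix
\section{Proofs}
\textbf{Guide.} Appendix~\ref{app:sparse} constructs the linear system, \ref{app:reveal} analyzes the reveal, \ref{app:main} proves the gap theorem, and \ref{app:cons} derives its consequences.

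\paragraph{Conventions.} Entropies are in bits, and $0^0=1$. Padding $\varphi$ lets us assume that all size parameters exceed any constant depending on the fixed accuracy parameters. Randomized algorithms generate trits by rejection sampling, with negligible failure probability. Auxiliary symbols are local to each subsection.

\subsection{Block-sparse systems}\label{app:sparse}
\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Fix an integer $m$ with $(3m+13)/(m^2+2m)\le\delta$. Let $n$ be the least power of $3$ that is at least $|\varphi|$, and set
\[
\kappa=n^m,\qquad \ell=\kappa^m,\qquad r=\lfloor\ell/7\rfloor,\qquad q=n^{m+2},\qquad N=q^m=n^{m^2+2m}.
\]
Let $\F$ be the field with $q^n$ elements. Its degree over $\F_3$ is $d=n\log_3q\le n^2$. Fix an $\F_3$-basis $\beta_1,\dots,\beta_d$. An irreducible polynomial of degree $d$ over $\F_3$ can be found deterministically in time polynomial in $d$ \citep{shoup1990}. The subfield $\F_q$ is then the kernel of the linear map $z\mapsto z^q-z$.

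\emph{Step 1: univariate equations.}
Put $t_i(Z)=\sum_{a=0}^{d-1}(\beta_iZ)^{3^a}$. The trace form is nondegenerate, so $z\mapsto(t_i(z))_{i\le d}$ is a bijection $\F\to\F_3^d$. For each clause, form a product with a factor $t_i-1$ for each literal $x_i$ and a factor $t_i$ for each literal $\neg x_i$. Add $Z^{3^d}-Z$ to this list.

A satisfying assignment gives a common root in $\F$. Conversely, a common root $z$ in the algebraic closure $\bar\F$ lies in $\F$. Setting $x_i$ true exactly when $t_i(z)=1$ then satisfies $\varphi$.

Substitute $Z^\ell$ for $Z$ and call the resulting polynomials $Q_l=\sum_{e\in E}Q_{l,e}Z^e$. Since $\ell$ is a power of $3$, the map $z\mapsto z^\ell$ permutes both $\F$ and $\bar\F$, so both implications still hold. The exponent set $E$ has at most $(d+1)^3+1$ elements. All are below $3^\Delta$, where $\Delta=d+1+\log_3\ell$.

\emph{Step 2: the system.}
Form a tree whose nodes are the pairs $(i,\,e\bmod3^i)$, for $e\in E$ and $0\le i\le\Delta$. The parent of $(i+1,e+3^ia)$, where $e<3^i$ and $a\in\{0,1,2\}$, is $(i,e)$. There are fewer than $n^9$ nodes.

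For each node $x$, each $p\in\F_q$ and each $a\in[d]$, introduce a block $\lambda^{x,p,a}$ of $N$ unknowns in $\F_3$, indexed by $y\in\F_q^m$. There are fewer than $n^9qd\le n^{m+13}\le N^\delta$ blocks. For $0\le j<\ell$, let $\vec\jmath\in\{0,\dots,\kappa-1\}^m$ be the vector of base-$\kappa$ digits of $j$. Using multi-index powers, define
\[
\nu_x(y)=\sum_{p,a}\beta_a\lambda^{x,p,a}_y,\qquad S_x(j)=\sum_y\nu_x(y)\,y^{\vec\jmath}.
\]
Impose the following for all nodes $x$, all edges of the tree, and all $l$:
\begin{align}
\sum_y\nu_x(y)\,y^{\vec\jmath+\vec\jmath\,'}&=S_x(j+j') &&(j+j'<\ell),\label{eq:hankel}\\
S_{(i+1,e+3^ia)}(j)&=S_{(i,e)}(3j+a) &&(3j+a<\ell),\label{eq:decimate}\\
\sum_{e\in E}Q_{l,e}S_{(\Delta,e)}(j)&=0 &&(j<\ell),\label{eq:leaf}\\
S_{(0,0)}(0)&=1.\label{eq:root}
\end{align}
Expanding in the basis gives a polynomial-size system $M\lambda=c$ over $\F_3$. By \eqref{eq:root}, $c\ne0$.

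\emph{Step 3: completeness.}
Let $\tau\in\F$ be a common root of the $Q_l$, and write $\F=\F_q(\theta)$. Fix a node $x=(i,e)$ and put $\sigma=\tau^{3^i}$. For $0\le s<m$, write $\sigma^{\kappa^s}=g_s(\theta)$ with $g_s\in\F_q[Z]$ of degree below $n$. Let $g=(g_0,\dots,g_{m-1})$, and let $\psi_p$, for $p\in\F_q$, be the Lagrange basis polynomials on $\F_q$.

In block $(x,p,a)$, place the $a$th coordinate of $\tau^e\psi_p(\theta)$ at position $g(p)$, and put zeros elsewhere. For $\alpha\in\{0,\dots,2\kappa-2\}^m$, the polynomial $\prod_sg_s^{\alpha_s}$ has degree below $2\kappa mn\le q$. Interpolation gives
\[
\sum_y\nu_x(y)y^\alpha=\tau^e\sum_p\psi_p(\theta)\,g(p)^\alpha=\tau^eg(\theta)^\alpha=\tau^e\sigma^{\sum_s\alpha_s\kappa^s}.
\]
This proves \eqref{eq:hankel} and shows that $S_{(i,e)}(j)=\tau^{3^ij+e}$. Equations \eqref{eq:decimate}--\eqref{eq:root} follow.

\emph{Step 4: sparse solutions extend to infinite sequences.}
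Suppose that a solution has fewer than $N^{1-\delta}\le n^{m^2-m-13}$ nonzero entries in every block. Then each $\nu_x$ has support of size at most $qd\,n^{m^2-m-13}\le n^{m^2-9}\le r$.

Say that an infinite sequence has \emph{order at most $r$} if a monic polynomial of degree at most $r$ in the shift annihilates it. Equivalently, by companion matrices and the Cayley--Hamilton theorem, it has the form $j\mapsto\mathbf a^\top G^j\mathbf b$ for a square matrix $G$ of size at most $r$. This form shows that substituting $3j+a$ for $j$ preserves the bound on the order. Also, the difference of two such sequences has order at most $2r$, so they are equal if their first $2r$ terms agree.

Fix $x$. By the support bound, there is a nonzero vector $(p_0,\dots,p_r)\in\F^{r+1}$ with $\sum_{j'=0}^rp_{j'}y^{\vec\jmath\,'}=0$ on the support of $\nu_x$. Multiply by $\nu_x(y)y^{\vec\jmath}$, sum over $y$, and apply \eqref{eq:hankel}:
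\[
\sum_{j'=0}^rp_{j'}S_x(j+j')=0\qquad(0\le j<\ell-r).
\]
So $S_x$ agrees on $[0,\ell-r)$ with an infinite sequence $\bar S_x$ of order at most $r$. Since $6r\le\ell-r$, the extensions satisfy \eqref{eq:decimate} for $j<2r$, and hence for all $j$. Write $\bar S=\bar S_{(0,0)}$. Induction down the tree gives
\begin{equation}\label{eq:far}
\bar S_{(i,e)}(j)=\bar S(3^ij+e)\qquad\text{for all }j\ge0.
\end{equation}

\emph{Step 5: a common root.}
Define a linear functional on $\bar\F[Z]$ by $\Lambda(Z^j)=\bar S(j)$. It vanishes on the ideal generated by a monic polynomial $P$ of degree at most $r$, and $\Lambda(1)=1$. The Chinese remainder theorem gives one idempotent $\iota_\alpha$ of $\bar\F[Z]/(P)$ for each distinct root $\alpha$ of $P$. The weights $\mu_\alpha=\Lambda(\iota_\alpha)$ sum to $1$.

Each root has multiplicity at most $\ell$, and $(Z-\alpha)^\ell=Z^\ell-\alpha^\ell$. Any polynomial $U\in\bar\F[Z^\ell]$ is therefore congruent to $\sum_\alpha U(\alpha)\iota_\alpha$ modulo $P$. Apply this to $U=Z^{3^\Delta j}Q_l$. By \eqref{eq:leaf} and \eqref{eq:far},
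\[
\sum_\alpha\mu_\alpha Q_l(\alpha)\big(\alpha^{3^\Delta}\big)^j=0\qquad(0\le j<r).
\]
The values $\alpha^{3^\Delta}$ are distinct and number at most $r$. Invertibility of Vandermonde matrices gives $\mu_\alpha Q_l(\alpha)=0$ for all $\alpha$ and $l$. Some $\mu_\alpha$ is nonzero, so the $Q_l$ have a common root and $\varphi$ is satisfiable. This proves (b).

\emph{Step 6: consistency.}
Add one block $\lambda^0$, require all its entries to be equal, and replace $M\lambda=c$ by $M\lambda+\lambda^0_1c=c$. Taking $\lambda^0$ to be all ones and $\lambda=0$ solves the new system. Solutions with $\lambda^0=0$ are exactly the old solutions, and all others have a block with $N$ nonzero entries. Thus (a) and (b) are preserved, and there are at most $n^{m+13}$ blocks.
\end{proof}

\subsection{Reading the reveal}\label{app:reveal}
\begin{proof}[Proof of Theorem~\ref{thm:reveal}(a)]
Fix a solution with at most one nonzero entry per block, and start a register at $a=0\in\F_3$. In each segment of a block $j$ with $\lambda^j_i\ne0$, perform
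\[
a\leftarrow y_ia,\qquad a\leftarrow a-\lambda^j_iz_i,\qquad a\leftarrow y_ia
\]
at the three steps that show coordinate $i$. At all other segment steps, leave $a$ unchanged. Since $y_i^2=1$, the segment subtracts $\lambda^j_iy_iz_i$. After all segments, $a=-\ip\lambda u$. During the correction, add each displayed sign times the corresponding entry of $\lambda$. By \eqref{eq:decode}, the final value is $b$. Every update depends only on the time, the register, and the current symbol.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reveal}(b)]
Put $w=N^{1-\delta}$, $s=w/30$ and $\omega=e^{2\pi\mathrm i/3}$. We may assume that the entropy sum is finite.

\emph{Cuts.} In each pause, choose a step minimizing $H(C_t)$ and call it a cut. Observations are constant during pauses, so
\[
\sum_{\text{cuts }t}H(C_t)\le\frac1N\sum_{t\le T_1}H(C_t\mid O_t).
\]
A state is \emph{common} at a cut if its probability there is at least $2^{-s}$. Each cut has at most $2^s$ common states. Let $\Pi$ be the sequence of states at the cuts, and call it \emph{good} if all its states are common. The law of $\Pi$ does not depend on $b$. Markov's inequality, applied to the negative log-probability of each cut state, gives
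\begin{equation}\label{eq:bad}
P(\Pi\text{ is not good})\le\frac1s\sum_{\text{cuts }t}H(C_t)\le30N^{\delta-2}\sum_{t\le T_1}H(C_t\mid O_t).
\end{equation}
Keep the cuts and the common sets fixed. Until the last paragraph of the proof, condition on a value of $(Y,C_0)$.

\emph{One segment.} Let $\gamma_0$ be the state at the preceding cut, or the initial state for the first segment. Given $\gamma_0,y,z$, the probability of states $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ at the segment's three cuts has the form
\[
K_1(\gamma_1\mid\gamma_0,y)\,K_2(\gamma_2\mid\gamma_1,z)\,K_3(\gamma_3\mid\gamma_2,y)=f_\gamma(y)\,g_\gamma(z),
\]
where $f_\gamma$ and $g_\gamma$ take values in $[0,1]$. For $\mu\in\F_3^N$, let
\[
\phi_\mu(\gamma\mid\gamma_0)=\E_{y,z}\big[f_\gamma(y)g_\gamma(z)\,\omega^{\ip\mu{y\circ z}}\big].
\]
The triangle inequality gives $\sum_\gamma|\phi_\mu(\gamma\mid\gamma_0)|\le1$.

The operator $g\mapsto\E_z[\omega^{\ip\mu{y\circ z}}g(z)]$ on $L^2$ of the uniform measure is a tensor product over coordinates. A coordinate with $\mu_i=0$ contributes norm $1$. A coordinate with $\mu_i\ne0$ contributes the normal matrix
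\[
\frac12\begin{pmatrix}\omega^{\mu_i}&\omega^{-\mu_i}\\ \omega^{-\mu_i}&\omega^{\mu_i}\end{pmatrix},
\]
whose eigenvalues have moduli $1/2$ and $\sqrt3/2<2^{-1/5}$. If $\mu$ has at least $w$ nonzero entries, then $|\phi_\mu|\le2^{-w/5}$. In that case, for every $\gamma_0$,
\begin{equation}\label{eq:segment}
\sum_{\gamma_1,\gamma_2,\gamma_3\text{ common}}|\phi_\mu(\gamma\mid\gamma_0)|\le2^{3s-w/5}=2^{-w/10}.
\end{equation}

\emph{All segments.} For $\xi\in\F_3^{BN}$, put $\Phi(\pi,\xi)=\E[\mathbf 1\{\Pi=\pi\}\,\omega^{\ip\xi u}]$. The pairs $(y,z)$ of different segments are independent. So $\Phi(\pi,\xi)$ is a product with one factor $\phi_{\xi^j}(\gamma\mid\gamma_0)$ for each segment, where $j$ is that segment's block.

If $M\xi=\pm c$, then $\xi$ or $-\xi$ solves the system, so some block of $\xi$ has at least $w$ nonzero entries. Sum over the cut states, from the last segment to the first. Use \eqref{eq:segment} on the $k$ segments of that block and the bound $1$ on the others. Since $kw\ge30BN$,
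\begin{equation}\label{eq:all}
\sum_{\pi\text{ good}}|\Phi(\pi,\xi)|\le2^{-kw/10}\le2^{-3BN}\qquad\text{whenever }M\xi=\pm c.
\end{equation}

\emph{The correction.} Let $p_b(\pi,v)$ be the joint law of $\Pi$ and the correction under $P_b$. Its Fourier transform in $v$ is
\[
\sum_vp_b(\pi,v)\,\omega^{\ip\xi v}=\Phi(\pi,\xi)\;\E_\rho\,\omega^{\ip{M\xi}\rho}.
\]
The vector $\rho$ is uniform on the hyperplane $\ip c\rho=b$. The last factor therefore equals $\omega^{ab}$ if $M\xi=ac$ for some $a\in\F_3$, and vanishes otherwise. It depends on $b$ only when $M\xi=\pm c$. Fourier inversion and \eqref{eq:all} give
\[
\frac12\sum_{\pi\text{ good}}\sum_v|p_+(\pi,v)-p_-(\pi,v)|
\le\sum_{\xi:\,M\xi=\pm c}\ \sum_{\pi\text{ good}}|\Phi(\pi,\xi)|
\le3^{BN}2^{-3BN}\le2^{-N}.
\]
The remaining sequences $\pi$ contribute at most their total probability to the variation distance.

The final state is obtained from the last cut state and $v$ by a random map that does not depend on $b$. Such a map cannot increase variation distance. Averaging over $(Y,C_0)$ and applying \eqref{eq:bad} completes the proof.
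\end{proof}

\subsection{The gap theorem}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the reveal with $\delta=\epsilon/9$, and let $L$ be the largest power of two not exceeding $N^{1-5\delta}$. The horizon is $T=L+T_0+\log_2L$. From $B\le N^\delta$ and $N^\delta\le k\le31N^{2\delta}$ we get
\[
N\le T\le200N^{1+3\delta},\qquad T_1/T\ge1-3N^{-\delta}.
\]
Since $(1+3\delta)(1-\epsilon)\le1-6\delta$, we have $L\ge T^{1-\epsilon}$ for large $N$. Below, each $o(1)$ tends to zero as $N\to\infty$, uniformly in $D$ and in the policy.

\emph{Satisfiable case.} Ignore the context, run the reader of Theorem~\ref{thm:reveal}(a) during the delay, hold its state during the query, and output that state.

\emph{Upper bound.} By the standard random covering bound, $\{\pm1\}^L$ is covered by $2^{(1-h_2(D))L+O(\log L)}$ Hamming balls of radius $\lfloor DL\rfloor$. Store the context as it arrives, replace it by the center of a ball containing it, and answer the query from that center. The error is at most $D$. The first $L$ steps contribute at most $L^2/T=o(L)$ to the mean rate, and storing $J$ costs at most $\log_2L$ bits. Hence $\bar R(D)\le(1-h_2(D)+o(1))L$.

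\emph{Lower bound.} Let $\varphi$ be unsatisfiable, and take a policy with error at most $D\le1/2$. We may assume that $\bar R\le L$. Compare the task with a \emph{decoupled} experiment, in which $W\sim P_+$ is drawn independently of $(X,J)$. Through the first $T_1$ steps of the delay, $(C_t,O_t)$ has the same law in both.

Apply Theorem~\ref{thm:reveal}(b) with $Y=(X,J)$, taking the state after the context as the initial state. Let $C^*$ be the state at the end of the delay. Given $Y$, the real task uses $P_+$ or $P_-$, while the decoupled experiment uses $P_+$. The two laws of $(X,J,C^*)$ are therefore within variation distance
\[
2^{-N}+30N^{\delta-2}\,TL\le2^{-N}+6000N^{-\delta}=o(1).
\]
So the policy has error $D'\le D+o(1)$ in the decoupled experiment. Since $D\le1/2$, uniform continuity gives $h_2(D')\le h_2(D)+o(1)$.

Work now in the decoupled experiment, and let $D_i$ be the error given $J=i$. For every step $t$ of the delay, $X\to C_t\to C^*$ is a Markov chain conditionally on $W$. Given $W$, the coordinates of $X$ are independent and uniform. Data processing, Fano's inequality and concavity yield
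\begin{align*}
H(C_t)\ge I(X;C^*\mid W)&\ge\sum_{i=1}^LI(X_i;C^*\mid W)\\
&\ge\sum_{i=1}^L\big(1-h_2(D_i)\big)\ge\big(1-h_2(D')\big)L.
\end{align*}
For the first $T_1$ steps of the delay, the same entropy bound holds in the real task. Also $H(C_t\mid O_t)\ge H(C_t)-1$. Averaging over time gives $\bar R\ge(1-h_2(D)-o(1))L$. Padding $\varphi$ makes both error terms smaller than $\eta$.
\end{proof}

\subsection{Consequences for learning and certification}\label{app:cons}
\begin{proof}[Proof of Corollary~\ref{cor:learn}]
For (i), choose $D'\in(D,1/2)$ and $\eta'>0$ with $h_2(D')+\eta'<h_2(D)+\eta$. Apply Theorem~\ref{thm:main} with $\epsilon$ and $\eta'$, and run the learner within its time bound. Reject unless it returns a policy within the bit budget. Estimate that policy's error on fresh episodes, and accept if the estimate is below $(D+D')/2$.

If $\varphi$ is satisfiable, the policy has error at most $D$ with probability at least $2/3$. If $\varphi$ is unsatisfiable, every policy within the budget has mean rate below $\bar R(D')$, and hence error above $D'$. Thus 3SAT is in BPP. By self-reducibility, this implies $\mathrm{NP}=\mathrm{RP}$.

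For (ii), take $D=0.49$ and $D'=0.495$. Apply the theorem with $\epsilon/2$ and $\eta'=(1-h_2(D'))/2$. In the unsatisfiable case, $\bar R(D')\ge\eta'T^{1-\epsilon/2}>T^{1-\epsilon}$ for large $T$. The same test applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
Run the test for (ii), giving the learner demonstrations from the memory chain. Its analysis for unsatisfiable $\varphi$ is unchanged.

For satisfiable $\varphi$, consider an auxiliary task. With probability $2^{-T}$ it shows a uniform string in $\{\pm1\}^T$, and otherwise it shows an episode of the chain. Its expert is the three-state policy, with output $+1$ if the register ends at $0$. Every observation string is reachable, and the expert always waits before step $T$, so (A4) holds. Polynomially many demonstrations from the two tasks are within variation distance $\mathrm{poly}(T)2^{-T}$, and the error of any policy differs between them by at most $2^{-T}$. With probability at least $2/3-o(1)$, the learner therefore returns a policy within the budget whose error on the chain is at most $0.49+2^{-T}$. The auxiliary task is used only in this analysis, so the reduction needs no satisfying assignment.
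\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Apply Theorem~\ref{thm:main} with $\epsilon/2$ and $\eta=1/2$. Unsatisfiable formulas give chains with $\bar R(0)\ge T^{1-\epsilon}>\log_23$. Satisfiable formulas give three-state chains. If every chain of the first kind had an accepted certificate, unsatisfiability would be in NP.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:list}]
Apply Theorem~\ref{thm:main} with $L\ge\sqrt T$ and $\eta'=(1-h_2(1/2-\eta/2))/2$. Draw $n=T^{\lceil2/\epsilon\rceil}$ demonstrations. In the satisfiable case, the three-state policy fits them all.

In the unsatisfiable case, a policy with $K=\lfloor n^{1-\epsilon}\rfloor$ states has rate $O(\log T)<\eta'L$, so its accuracy is below $1/2+\eta/2$. By Hoeffding's inequality, it fits a fraction $1/2+\eta$ of the sample with probability at most $e^{-\eta^2n/2}$. There are at most $K^{2KT}2^{2K}=e^{o(n)}$ deterministic policies of this size, since $n^\epsilon\ge T^2$. A union bound finishes the proof.
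\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Let $f$ be the expert's circuit. By independence, a reachable prefix followed by a reachable suffix is a reachable episode. For $t<T$, the function $f(h\,\cdot)$ on reachable suffixes thus depends only on the state that the zero-error policy reaches on the prefix $h$. There are at most $K$ such functions at each step, including at most two at $t=T$.

Draw $O((T/D)\log(KT))$ episodes. The \emph{signature} of a prefix is the list of values of $f$ on that prefix followed by each sampled suffix. By a union bound, with probability at least $2/3$ the following hold at every step. The symbols not seen at that step have total probability at most $D/(2T)$. Any two of the functions above that have equal signatures disagree with probability at most $D/(2T)$.

Start from the empty prefix. At step $t$, extend each current representative by each symbol seen at that step, and keep one extension per signature. These at most $K$ prefixes are the new states. Map each extension to the representative with its signature, and map unseen symbols to any representative.

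Let $h_t$ be the state along a fresh episode, and output $f(h_T)$. Since $O_{>t}$ is independent of $O_{\le t}$,
\[
P\big(f(h_{t-1}O_tO_{>t})\ne f(h_tO_{>t})\big)\le D/T.
\]
Summing over $t$ bounds the error by $D$.
\end{proof}

\end{document}
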